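# Nearly Linear Time Isotropic Total Variation Restoration of Textured Images, with Penalty-Robust Preconditioners for the Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton based augmented Lagrangian methods solve isotropic total variation problems to high accuracy, but their linear systems degenerate as the penalty grows. We show that this degeneracy is confined to small clusters of pixels whenever the image contains a random texture with a power law spectrum, however faint. The hypothesis covers any image plus a Gaussian field with spectrum $|k|^{-\beta}$, $1<\beta\le2$, and also the usual smooth Markov random field models of natural images. For every regularization parameter, for denoising and for strongly convex deblurring, we prove that the sizes of the nearly flat regions of the solution have exponential tails, uniformly in the number $n$ of pixels. This gives exponentially localized error bounds and a preconditioner for the Newton systems near the solution, with expected cost $O(n)$ and condition number independent of $n$ and of the penalty. It also gives an algorithm that, with high probability, computes every pixel to accuracy $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ operations. No strict complementarity is assumed.

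## 1 Introduction

The augmented Lagrangian method (ALM) is the proximal point algorithm for the dual problem [21], and it converges faster as its penalty parameter $\sigma$ increases. The price is a sequence of increasingly ill-conditioned subproblems, which are commonly solved by semismooth Newton methods [18].

Sun [26] developed this approach for total variation (TV) restoration [24], building on the primal-dual Newton method of [15]. That paper proves local linear convergence, in the isotropic case under a strict complementarity assumption, with a modulus whose dependence on the image is unknown. In its experiments, isotropic problems are much more expensive than anisotropic ones, and it closes by asking for preconditioners. More recent semismooth Newton methods for TV include [4, 13].

Behind this lies a basic question: can an isotropic TV problem with $n$ pixels be solved to accuracy $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ operations? Anisotropic denoising reduces to maximum flows [5], but this reduction covers neither isotropic TV nor blur. The bounds of [6, 7, 16] are polynomial in $1/\varepsilon$. Interior point methods with nested dissection cost $O(n^{3/2})$ per step [14], and even for planar linear programs the total bound of [11] is $\tilde O(n^{3/2})$. On general graphs, isotropic TV matrices are as hard as arbitrary linear systems [17].

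We answer the question affirmatively for random images, in the spirit of smoothed analysis [25]. Natural images have power spectra close to $|k|^{-2}$ [12, 23]. We only require a component of this kind, with arbitrarily small amplitude. Edges, other content and additive noise are unrestricted. Our contributions are the following.

- First, the regions where the solution has a small gradient have exponentially decaying size distribution, for every regularization parameter (Theorem 1).
- Second, the error at a pixel is controlled by nearby residuals with exponentially decaying weights. This gives pixelwise convergence rates for ALM (Theorem 2 and Corollary 1).
- Third, the Newton systems of [26] have a block diagonal preconditioner that is robust in $n$ and $\sigma$ (Theorem 3).
- Fourth, the restoration problem can be solved to high accuracy in nearly linear time (Theorem 4).

The results closest to Theorem 1 concern the planar random field Ising model, whose ground states are the level sets of anisotropic TV denoising. There, exponential decay holds for white noise of any strength [1, 10]. Those proofs use a comparison principle, which is not available for discrete isotropic TV or in the presence of blur. The elementwise statistical bounds of [27] also concern anisotropic denoising. For general disordered systems without a comparison principle, the estimates of [2, 9] give only slow decay of spatial averages. We use convexity in place of comparison, and in exchange we need more randomness at low frequencies than white noise provides.

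Several ideas are borrowed. Shifting the random field on a box goes back to [2]. Our volume argument is of Alexandrov–Bakelman–Pucci type. Lemma 6 is a finite version of the width functions of [3], and the weights in Theorem 2 follow Combes and Thomas [8].

Section 2 introduces the model. Section 3 estimates the response of the solution to slowly varying perturbations, and Section 4 proves the main theorem. Sections 5 and 6 contain the algorithmic consequences. Section 7 discusses limitations.

## 2 Image Restoration, Augmented Lagrangian Method and Textured Images

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $n\ge2$ pixels, and let $B_r(x)=\{y\in\mathbb Z^2:|y-x|_\infty\le r\}$. Functions on $\mathbb Z^2$ are tacitly restricted to $\Omega$. We use forward differences
$$(\nabla u)_y=(u_{y+e_1}-u_y,\ u_{y+e_2}-u_y).$$
For gradients and all other vector fields, components on edges not contained in $\Omega$ are zero. Put $\operatorname{div}=-\nabla^*$ and $\Delta=\operatorname{div}\nabla$. The norms $|\cdot|$ and $\|\cdot\|$ are Euclidean. For $\alpha>0$ and $\mu\ge0$, the model of [26] is
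$$\min_u\ \tfrac12\|Ku-z\|^2+\tfrac\mu2\|\nabla u\|^2+\alpha\sum_{y\in\Omega}|(\nabla u)_y|.\tag{P}$$

**Assumption 1.** The matrix $K$ is symmetric, commutes with $\Delta$, and satisfies $K\mathbf 1=\mathbf 1$. For some integer $b\ge1$, we have $K_{xy}=0$ whenever $|x-y|_\infty>b$, and $H:=K^2-\mu\Delta$ satisfies $b^{-1}I\le H\le bI$.

Denoising is the case $K=I$, $\mu=0$. For $\mu>0$, one may take convolution with any finitely supported kernel of sum one that is even in each variable, with reflecting boundary conditions [20]. Then $b$ is independent of $\Omega$, because $\|u-Ku\|$ is bounded by a multiple of $\|\nabla u\|$.

Call a vector field $\lambda$ *feasible* if $|\lambda_y|\le\alpha$ for all $y$. With $g=H^{-1}Kz$ and $\|w\|_H^2=\langle Hw,w\rangle$, problem (P) is equivalent to
$$E(g):=\min_u\Big\{\tfrac12\|u-g\|_H^2+\alpha\sum_y|(\nabla u)_y|\Big\}=\max_{\lambda\text{ feasible}}\Big\{\langle\lambda,\nabla g\rangle-\tfrac12\|\operatorname{div}\lambda\|_{H^{-1}}^2\Big\}.\tag{2.1}$$
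A pair $(u,\lambda)$ with $\lambda$ feasible is optimal exactly when
$$H(u-g)=\operatorname{div}\lambda,\qquad \lambda_y\cdot(\nabla u)_y=\alpha|(\nabla u)_y|\quad(y\in\Omega).\tag{2.2}$$
The Moreau envelope $E$ is convex and differentiable, with gradient $DE(g)=-\operatorname{div}\lambda$. We write $(\bar u,\bar\lambda)$ for an optimal pair for the observed data.

Let $\mathcal P_\alpha$ be the projection onto the feasible fields. Starting from a feasible $\lambda^0$, the inexact ALM finds $u^{k+1}$ and $\lambda^{k+1}$ with
$$\lambda^{k+1}=\mathcal P_\alpha(\lambda^k+\sigma_k\nabla u^{k+1}),\qquad \|H(u^{k+1}-g)-\operatorname{div}\lambda^{k+1}\|_\infty\le\sigma_k^{-1/2}.\tag{2.3}$$

We now describe the images.

**Definition 1.** Let $s>0$, $1<\beta\le2$ and $\ell\ge1$. A random image is *$(s,\beta,\ell)$-textured* if it has a positive density $p$ on $\mathbb R^\Omega$ such that, for all $v$ and $h$,
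$$p(v+h)\,p(v-h)\ge p(v)^2e^{-Q(h)},\qquad Q(h)=s^{-2}\big\langle h,(\ell^{-2}I-\Delta)^{\beta/2}h\big\rangle.\tag{2.4}$$

Here $s$ is the amplitude of the texture and $\ell$ is its correlation length.

**Remark 1.** The following images are textured.

(a) Gaussian fields with any mean and with covariance at least $s^2(\ell^{-2}I-\Delta)^{-\beta/2}$.

(b) Markov random fields with density proportional to
$$\exp\Big(-\sum_{j,y}\varrho_j((F_jv)_y)-\frac{\|v\|^2}{2s^2\ell^2}\Big).$$
Here the $F_j$ are finitely many local filters of sum zero, the $\varrho_j$ are bounded below, and the $\varrho_j''$ are bounded above. Since $\|F_jh\|$ is bounded by a multiple of $\|\nabla h\|$, condition (2.4) holds with $\beta=2$ if $s$ is small enough. This includes smoothed TV priors and the nonconvex Student-$t$ experts of [22].

(c) The sum of a textured image and any independent image. Indeed, (2.4) is preserved under convolution, by the Cauchy–Schwarz inequality.

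**Assumption 2.** We observe $z=Ku^\circ+\xi$, where $u^\circ$ is $(s,\beta,\ell)$-textured and $\xi$ is independent of $u^\circ$.

Both assumptions remain in force throughout. Constants $c,C>0$ depend only on $\alpha,s,\beta,b$ and may change from line to line. We condition on $\xi$ and write
$$g=g_0+Lt,\qquad L=K^2,\qquad t=H^{-1}u^\circ,\tag{2.5}$$
with $g_0$ deterministic. Since $H$ commutes with $\Delta$, the density of $t$ satisfies (2.4) with $b^2Q$ in place of $Q$. The entries of $L$ and $H$ vanish between pixels at distance greater than $2b$. Moreover $L\mathbf 1=\mathbf 1$ and $\|L\|\le b$.

We need three elementary facts. Every solution of (2.2) satisfies
$$\|u-g\|_\infty\le C.\tag{2.6}$$
Indeed, in $H^{-1}=b^{-1}\sum_j(I-H/b)^j$, the $j$th power has norm at most $(1-b^{-2})^j$ and at most $(4bj+1)^2$ nonzero entries per row. Next, for any scalar function $\chi$,
$$\operatorname{div}(\chi q)_y=\chi_y(\operatorname{div}q)_y+\sum_{i=1}^2(\chi_y-\chi_{y-e_i})(q_{y-e_i})_i,\tag{2.7}$$
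$$\langle Hw,\chi^2w\rangle=\|\chi w\|_H^2+\tfrac12\sum_{y,y'}H_{yy'}(\chi_y-\chi_{y'})^2w_yw_{y'}.\tag{2.8}$$

## 3 Response of the Solution to Slowly Varying Perturbations

We measure the resistance of the solution to a perturbation $h$ of the data by
$$\Gamma(g,h)=\langle DE(g+h)-DE(g),h\rangle.$$
Suppose $h$ is a bump of height $a$ and width $r$. If the solution stays flat along a path that crosses the bump, Lemma 1 below shows that $\Gamma$ is at least of order $a^2r$. The aim of this section is to prove that the expectation of $\Gamma$ is $o(a^2r)$.

### 3.1 Deterministic Estimates

**Lemma 1.** Let $(u,\lambda)$ and $(u',\lambda')$ be optimal for $g$ and $g+h$. Put $q=\lambda'-\lambda$, $\zeta=u'-u-h$ and $d_y=-q_y\cdot(\nabla u)_y$. Then $d_y\ge0$ and
$$\sum_yd_y+\|\zeta\|_H^2\le\Gamma(g,h)=\langle q,\nabla h\rangle\le\|h\|_H^2.\tag{3.1}$$
For every image $h'$ and every function $0\le\chi\le1$,
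$$\Gamma(g,h')\ge\langle\chi q,\nabla h'\rangle-\sum_y\chi_yd_y-\tfrac b2\|\operatorname{div}(\chi q)\|^2.\tag{3.2}$$

*Proof.* By (2.2), we have $d_y\ge0$, $q_y\cdot(\nabla u')_y\ge0$ and $H\zeta=\operatorname{div}q$. Hence
$$\Gamma(g,h)=\langle q,\nabla h\rangle=\langle q,\nabla(u'-u)\rangle+\|\zeta\|_H^2,$$
which gives the lower bound in (3.1). The upper bound follows from it and from $\Gamma(g,h)=-\langle H\zeta,h\rangle\le\|\zeta\|_H\|h\|_H$.

By convexity, $\Gamma(g,h')\ge E(g+h')-E(g)-\langle\lambda,\nabla h'\rangle$. Insert the feasible field $\lambda+\chi q$ into the dual problem (2.1) for $g+h'$. This bounds the last expression below by
$$\langle\chi q,\nabla h'\rangle+\langle\chi q,\nabla u\rangle-\tfrac12\|\operatorname{div}(\chi q)\|^2_{H^{-1}},$$
and (3.2) follows. ∎

In particular, $u$ and $DE$ are Lipschitz functions of $g$.

**Definition 2.** An *$r$-test function at $x$* is a function $\varphi:\mathbb Z^2\to[-1,1]$ that vanishes outside $B_{3r}(x)$ and is $1/r$-Lipschitz for $|\cdot|_\infty$.

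All scales $r$ below are integers with $r\ge2b+1$. Thus $L\varphi$ and $\nabla L\varphi$ are supported in $B_{4r}(x)$. The next lemma says that the monotonicity of $DE$ survives arbitrary distant changes of the data, up to a constant.

**Lemma 2.** Let $\varphi$ be an $r$-test function at $x$, and let $h=aL\varphi$ with $a\in\mathbb R$. If $g'-g=h$ on $B_{7r}(x)$, then
$$\langle DE(g')-DE(g),h\rangle\ge-C.$$

*Proof.* For the corresponding optimal pairs, put $q=\lambda'-\lambda$ and $\zeta=(u'-g')-(u-g)$. Then $H\zeta=\operatorname{div}q$, and $\|\zeta\|_\infty\le C$ by (2.6). Let $0\le\chi\le1$ be $1/r$-Lipschitz, equal to one on $B_{5r}(x)$ and zero outside $B_{6r}(x)$. On its support,
$$q_y\cdot\nabla(\zeta+h)_y=q_y\cdot\nabla(u'-u)_y\ge0.$$
Multiplying by $\chi_y^2$ and summing gives
$$\langle DE(g')-DE(g),h\rangle=\langle q,\nabla h\rangle\ge\langle\operatorname{div}(\chi^2q),\zeta\rangle.$$
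Now apply (2.7) with $\chi^2$, and then (2.8). The error terms involve $O(r^2)$ pixels, $q$ and $\zeta$ are bounded, and $|\chi_y^2-\chi_{y-e_i}^2|\le2\chi_y/r+1/r^2$. The right side is therefore at least
$$b^{-1}\|\chi\zeta\|^2-C\|\chi\zeta\|-C\ge-C.\qquad∎$$

We next compare the resistance at two scales.

**Lemma 3.** Let $r=\nu\rho$ with integers $\nu\ge3$ and $\rho\ge2b+1$, and let $\varphi$ be an $r$-test function at $x$. There are at most $(10\nu+1)^2$ points $x_j\in B_{5r}(x)$, and $\rho$-test functions $\varphi_j$ at $x_j$, such that for all $g$ and all $a>0$,
$$\Gamma(g,aL\varphi)\le\sum_j\Gamma\Big(g,\frac{4(b^2+1)a}{\nu}L\varphi_j\Big)+C\nu^2.$$

*Proof.* Let $x_j$ run through $\rho\mathbb Z^2\cap B_{5r}(x)$, and put
$$\chi_j(y)=\prod_{i=1}^2\big(1-|y_i-(x_j)_i|/\rho\big)_+.$$
Then $\sum_j\chi_j\le1$, with equality on $B_{4r}(x)$. Define
$$\varphi_j(y)=\frac\nu4\,\min\big\{1,(3-|y-x_j|_\infty/\rho)_+\big\}\,\big(\varphi(y)-\varphi(x_j)\big).$$
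This is a $\rho$-test function at $x_j$.

Put $h=aL\varphi$ and $h_j=4(b^2+1)a\nu^{-1}L\varphi_j$. The cutoff in $\varphi_j$ equals one on $B_{2\rho}(x_j)$, and $L\mathbf 1=\mathbf 1$. Hence $\chi_j\nabla h_j=(b^2+1)\chi_j\nabla h$. Apply (3.2) with $(h',\chi)=(h_j,\chi_j)$ and sum over $j$:
$$\sum_j\Gamma(g,h_j)\ge(b^2+1)\Gamma(g,h)-\sum_yd_y-\frac b2\sum_j\|\operatorname{div}(\chi_jq)\|^2.$$
For $\chi=\chi_j$, the last term of (2.7) has size $O(1/\rho)$ on $O(\rho^2)$ pixels, so its norm is at most $C$. Therefore
$$\frac b2\sum_j\|\operatorname{div}(\chi_jq)\|^2\le b\|\operatorname{div}q\|^2+C\nu^2\le b^2\|\zeta\|_H^2+C\nu^2.$$
By (3.1), $\sum_yd_y+b^2\|\zeta\|_H^2\le b^2\Gamma(g,h)$, and the claim follows. ∎

### 3.2 Averaging over the Texture

Put $\tau_r=r^{\beta/2-1}$. For $r\le\ell$, the spectral theorem and the inequality $(1+a)^{\beta/2}\le1+a$ for $a\ge0$ give
$$Q(h)\le s^{-2}\tau_r^{-2}\big(\|\nabla h\|^2+r^{-2}\|h\|^2\big).\tag{3.3}$$

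Let $\mathcal T(x,r)$ be the set of laws of images that are deterministic outside $B=B_{8r}(x)\cap\Omega$ and whose restriction to $B$ has a density satisfying (2.4), with $b^2Q$ in place of $Q$, for all $h$ supported in $B$.

A conditional density is proportional to a restriction of the joint density. Thus the law of $t$, given its values outside $B$, belongs to $\mathcal T(x,r)$. In the same way, if $B_{8\rho}(x')\subset B_{8r}(x)$, conditioning a law in $\mathcal T(x,r)$ on the values outside $B_{8\rho}(x')$ gives laws in $\mathcal T(x',\rho)$.

**Lemma 4.** Let $r\le\ell$, and let $\varphi_1,\dots,\varphi_m$ be $r$-test functions at points $x_i$ whose boxes $B_{8r}(x_i)$ are disjoint. For every measurable $G\ge0$,
$$\mathbb E\,G(t)\le C^m\,\mathbb E\,\frac1{(2\tau_r)^m}\int_{[-\tau_r,\tau_r]^m}G\Big(t+\sum_i\theta_i\varphi_i\Big)\,d\theta.$$
For $m=1$, this also holds for every law in $\mathcal T(x_1,r)$.

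*Proof.* Let $p$ be the density and $h=\sum_i\theta_i\varphi_i$. By (3.3), $b^2Q(h)\le Cm$. By (2.4) and the inequality of arithmetic and geometric means,
$$p(v)\le C^m\,\frac{p(v+h)+p(v-h)}2.$$
Multiply by $G(v)$, integrate in $v$, and average over the symmetric cube of parameters $\theta$. ∎

Define the largest mean resistance at scale $r$ by
$$S(r)=\sup\ a^{-2}\,\mathbb E\,\Gamma(g_0+Lt,\,aL\varphi).$$
The supremum is over all points $x$, all $r$-test functions $\varphi$ at $x$, all laws of $t$ in $\mathcal T(x,r)$, all deterministic $g_0$ and all $a>0$. By (3.1), $S(r)\le Cr^2$.

**Lemma 5.** For every $\delta>0$ there is an even integer $r\ge2b+1$, depending only on $\delta,\alpha,s,\beta,b$, such that
$$S(r)+\tau_r^{-2}\le\delta^2r\qquad\text{whenever }\ell\ge r.$$

*Proof.* Let $r=\nu\rho\le\ell$ be as in Lemma 3, and write $\tau=\tau_r$ and $g=g_0+Lt$. The function $\Phi(\theta)=\langle DE(g+\theta L\varphi),L\varphi\rangle$ is nondecreasing, and
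$$a^{-2}\Gamma(g,aL\varphi)=\frac{\Phi(a)-\Phi(0)}a.$$
A difference quotient is an average of difference quotients over shorter intervals, and $g_0$ is arbitrary. We may therefore restrict the supremum defining $S(r)$ to $a\le\tau$. Lemma 4 and monotonicity then give
$$\mathbb E\,\frac{\Phi(a)-\Phi(0)}a\le\frac C\tau\,\mathbb E\int_{-\tau}^{\tau}\frac{\Phi(\theta+a)-\Phi(\theta)}a\,d\theta\le\frac C\tau\,\mathbb E\big[\Phi(2\tau)-\Phi(-\tau)\big].$$
The last bracket equals $\Gamma(g-\tau L\varphi,3\tau L\varphi)/(3\tau)$, to which we apply Lemma 3. Since $B_{8\rho}(x_j)\subset B_{8r}(x)$, each of the $O(\nu^2)$ terms in the sum of that lemma has expectation at most $C\tau^2\nu^{-2}S(\rho)$. Thus
$$S(r)\le C_1S(r/\nu)+C_1\nu^2r^{2-\beta},\tag{3.4}$$
with $C_1$ independent of $\nu$.

Fix an even $\nu\ge\max\{2b+1,2C_1\}$, and put $s_j=S(\nu^j)/\nu^j$. Then $s_1\le C\nu$, and
$$s_j\le\tfrac12s_{j-1}+C_1\nu^{2+j(1-\beta)}\qquad(j\ge2,\ \nu^j\le\ell).$$
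Since $\beta>1$, this bounds $s_j$ by a sequence that tends to zero and does not depend on $\Omega$ or $\ell$.Finally, $\tau_r^{-2}/r=r^{1-\beta}$ also tends to zero. Take $r=\nu^j$ with $j$ large. ∎

## 4 The Size of the Nearly Flat Regions

For $\eta>0$, call a pixel $y$ *$\eta$-flat* if $|(\nabla\bar u)_y|\le\eta$. In that case its edges $\{y,y+e_i\}\subset\Omega$ are also called $\eta$-flat. The *cluster* $\mathcal C(x)$ is the connected component of $x$ in the graph on $\Omega$ formed by the $\eta$-flat edges. Let $d_\eta(x,y)$ be the least number of edges that are not $\eta$-flat on a lattice path from $x$ to $y$ in $\Omega$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\alpha>0$ there are positive constants $\eta,\ell_0,c,C$, depending only on $\alpha,s,\beta,b$, with the following property. If $\ell\ge\ell_0$, then for all $x\in\Omega$ and $m,R\ge1$,
$$\mathbb P\big(|\mathcal C(x)|\ge m\big)\le Ce^{-cm},\tag{4.1}$$
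$$\mathbb P\big(d_\eta(x,y)<c|x-y|_\infty\text{ for some }y\text{ with }|x-y|_\infty\ge R\big)\le Ce^{-cR}.\tag{4.2}$$

The proof must overcome two difficulties. Flatness in distant boxes is not independent, because $\bar u$ depends on all the data. Also, a path that is only nearly flat need not resist a perturbation at all. A volume argument deals with the first difficulty, and the following function deals with the second.

**Lemma 6.** For $N\ge1$ and $\omega>0$, there is a function $F:\mathbb R^N\to[0,2N\omega]$ that is nondecreasing in each variable, is $1$-Lipschitz in the maximum norm, and has the following property. If $\min_j|v_j|<\omega$, then $F(v+a\mathbf 1)=F(v)+a$ for all sufficiently small $|a|$.

*Proof.* Sort the coordinates as $v_{(1)}\ge\dots\ge v_{(N)}$, and put
$$F(v)=\max\Big\{0,\ \max_{1\le j\le N}\big[\min\{v_{(j)},\omega\}+(2j-1)\omega\big]\Big\}.$$
Order statistics are nondecreasing and $1$-Lipschitz, so only the last property needs proof. If $|v_{(j)}|<\omega$, the $j$th bracket exceeds $(2j-2)\omega$. It therefore exceeds zero and all earlier brackets. Hence, near $v$, the function $F$ equals $\max_{i\ge j}[v_{(i)}+(2i-1)\omega]$. ∎

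Call $x\in r\mathbb Z^2$ *bad* if a path of $\eta$-flat edges inside $B_{5r}(x)$ joins $B_{r/2}(x)$ to a pixel at distance $5r$ from $x$.

**Proposition 1.** For every $p_0\in(0,1)$, there are an even integer $r$ and a number $\eta>0$, depending only on $p_0,\alpha,s,\beta,b$, with the following property. If $\ell\ge r$, any $m$ distinct points of $r\mathbb Z^2$ are all bad with probability at most $p_0^m$.

*Proof.* At least $m/289$ of the points are congruent modulo $17r$. After replacing $p_0$ by $p_0^{289}$, it suffices to treat points $x_1,\dots,x_m$ whose boxes $B^i=B_{8r}(x_i)$ are disjoint.

Let $\delta>0$, take $r$ from Lemma 5, and write $\tau=\tau_r$. Put
$$\varphi_i(y)=\min\{1,(3-|y-x_i|_\infty/r)_+\},\qquad h_i=L\varphi_i.$$
Then $h_i=1$ on $B_r(x_i)$, and $h_i=0$ at distance at least $4r$ from $x_i$.

Fix $t$. For $\theta\in[-\tau,\tau]^m$, let $u(\theta)$ be the solution for $g(\theta)=g+\sum_i\theta_ih_i$, and put $\Phi_i(\theta)=\langle DE(g(\theta)),h_i\rangle$. Let $\mathcal E$ be the closed set of those $\theta$ for which all the $x_i$ are bad for $u(\theta)$. We estimate the volume of $\mathcal E$, which we may assume is nonempty.

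*Step 1: detecting a crossing.* For each $i$, consider all functionals
$$\Lambda(u)=\frac2r\Big(\sum_{y\in A}u_y-\sum_{y\in A'}u_y\Big),$$
where $A,A'\subset B_{5r}(x_i)\cap\Omega$ have $r/2$ elements each, $h_i=1$ on $A$, and $h_i=0$ on $A'$. There are at most $N=3^{(10r+1)^2}$ of them. Each has norm $2/\sqrt r$, and satisfies $\Lambda(h_i)=1$ and $\Lambda(h_j)=0$ for $j\ne i$.

Put $\omega=(10r+1)^2\eta$. If $x_i$ is bad, a simple crossing path contains such sets $A$ and $A'$, and the solution oscillates by less than $\omega$ along it. So $|\Lambda(u(\theta))|<\omega$ for some $\Lambda$. Let $F_i(\theta)$ be the function of Lemma 6 applied to the vector $(\Lambda(u(\theta)))_\Lambda$.

*Step 2: a local bound for the range of $\Phi_i$.* Let $g^i=g_0+L(t\mathbf 1_{B^i})$. On $B_{7r}(x_i)$, we have
$$g^i\pm2\tau h_i-g(\theta)=(\pm2\tau-\theta_i)h_i,\qquad|\pm2\tau-\theta_i|\ge\tau.$$
Lemma 2 therefore gives
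$$\langle DE(g^i-2\tau h_i),h_i\rangle-\frac C\tau\le\Phi_i(\theta)\le\langle DE(g^i+2\tau h_i),h_i\rangle+\frac C\tau.$$
Thus, on the whole cube, $\Phi_i$ stays in an interval of length
$$Y_i=\frac{\Gamma(g^i-2\tau h_i,4\tau h_i)}{4\tau}+\frac{2C}\tau.$$
This quantity depends only on the restriction of $t$ to $B^i$. By Lemma 5,
$$\mathbb E\big[Y_i\ \big|\ t|_{\Omega\setminus B^i}\big]\le4\tau S(r)+2C/\tau\le C\delta^2r\tau.\tag{4.3}$$

*Step 3: a map that does not decrease the volume of $\mathcal E$.* Define a Lipschitz map $\Theta$ on the cube by
$$\Theta_i(\theta)=F_i(\theta)+\frac b{\delta r}\Phi_i(\theta)+2\delta\theta_i.$$
Let $\theta$ and $\theta+a$ lie in the cube. Put $\zeta=u(\theta+a)-u(\theta)-\sum_ia_ih_i$, and let $\zeta_i$ be its restriction to $B^i$. By Lemma 1,
$$\langle\Phi(\theta+a)-\Phi(\theta),a\rangle\ge b^{-1}\|\zeta\|^2.$$
The vector defining $F_i$ changes by $a_i\mathbf 1$, plus an error of maximum norm at most $2\|\zeta_i\|/\sqrt r$. Lemma 6 gives
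$$a_i\big(F_i(\theta+a)-F_i(\theta)\big)\ge-\frac{2|a_i|\,\|\zeta_i\|}{\sqrt r}\ge-\delta a_i^2-\frac{\|\zeta_i\|^2}{\delta r}.\tag{4.4}$$
Adding these estimates, we obtain $\langle\Theta(\theta+a)-\Theta(\theta),a\rangle\ge\delta\|a\|^2$. Hence $\Theta$ is injective.

If $\theta\in\mathcal E$ and $a$ is small, Step 1 and the last property in Lemma 6 allow us to add $a_i^2$ to the lower bounds in (4.4). At almost every $\theta\in\mathcal E$, we therefore have $\langle D\Theta(\theta)a,a\rangle\ge\|a\|^2$ for all $a$, and so $|\det D\Theta(\theta)|\ge1$. By the area formula and Step 2,
$$\operatorname{vol}\mathcal E\le\operatorname{vol}\Theta(\mathcal E)\le\prod_{i=1}^m\Big(2N\omega+\frac{bY_i}{\delta r}+4\delta\tau\Big).$$

*Step 4: averaging.* Apply Lemma 4 to the indicator of the event that all the $x_i$ are bad. The $i$th factor above depends only on $t|_{B^i}$, so we can use (4.3) on one factor at a time. This gives
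$$\mathbb P(x_1,\dots,x_m\text{ are bad})\le\big(C(N\omega/\tau+\delta)\big)^m,$$
with $C$ independent of $\delta$, $r$ and $\eta$. First choose $\delta$ so that $2C\delta\le p_0$. This fixes $r$, $N$ and $\tau$. Then choose $\eta$ so that $N\omega\le\delta\tau$. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $p_0=2^{-16}$, and put $\ell_0=r$. Call the boxes $B_{r/2}(x')$ with $x'\in r\mathbb Z^2$ *cells*. A cell is bad if its center is bad, and two cells are adjacent if their centers are at distance $r$.

Fix a cell containing $x$. A connected family of $j$ cells containing it can be traversed by a walk of at most $2j$ steps, so there are at most $64^j$ such families. For each family, the probability that at least half its cells are bad is at most $2^jp_0^{j/2}$. Hence the following statement holds with probability at least $1-2^{1-J}$:

$(*)$ In every connected family of at least $J$ cells that contains the fixed cell, fewer than half the cells are bad.

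If $|\mathcal C(x)|>(10r+1)^2$, the cluster fits in no box of radius $5r$, so every cell that it meets is bad. These cells form a connected family of size at least $|\mathcal C(x)|/(r+1)^2$. With $(*)$, this proves (4.1).

Now consider a lattice path from $x$ to $y$, where $|x-y|_\infty>10r$. It meets a connected family of at least $|x-y|_\infty/(r+1)$ cells. If one of these cells, with center $x'$, is not bad, the path contains an edge in $B_{5r}(x')$ that is not $\eta$-flat. Each edge is counted for at most $121$ centers. Taking $J=\lceil R/(r+1)\rceil$ in $(*)$ proves (4.2). Small values of $m$ and $R$ are covered by enlarging $C$. ∎

From now on, $\eta$ is fixed and $\ell\ge\ell_0$. By a union bound, there is an event $\mathcal G$ of probability at least $1-1/n$ on which
$$d_\eta(x,y)\ge c|x-y|_\infty\qquad\text{whenever }|x-y|_\infty\ge C\log n.\tag{4.5}$$

## 5 Error Bounds and Convergence of the Augmented Lagrangian Method

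For any image $u$ and any feasible $\lambda$, define the residuals of (2.2) by
$$e=H(u-g)-\operatorname{div}\lambda,\qquad\gamma_y=\alpha|(\nabla u)_y|-\lambda_y\cdot(\nabla u)_y\ge0.$$

**Theorem 2.** There is $\kappa>0$, depending only on $\alpha,s,\beta,b$, such that for all such pairs $(u,\lambda)$ and all $x\in\Omega$,
$$|u_x-\bar u_x|^2\le C\sum_{y\in\Omega}\exp\big(-\kappa d_\eta(x,y)\big)\,(e_y^2+\gamma_y).\tag{5.1}$$

*Proof.* Put $w=u-\bar u$ and $q=\lambda-\bar\lambda$, so that $Hw=\operatorname{div}q+e$. Feasibility of $\bar\lambda$ gives $q_y\cdot(\nabla u)_y\ge-\gamma_y$. If $(\nabla\bar u)_y\ne0$, then $\bar\lambda_y=\alpha(\nabla\bar u)_y/|(\nabla\bar u)_y|$, and
$$-q_y\cdot(\nabla\bar u)_y=\frac{|(\nabla\bar u)_y|}\alpha\big(\alpha^2-\lambda_y\cdot\bar\lambda_y\big)\ge\frac{|(\nabla\bar u)_y|}{2\alpha}|q_y|^2.$$

Let $\chi_y=\exp(-\kappa d_\eta(x,y)/2)$ with $\kappa\le1$. Let $Z^2$ be the sum of $\chi_y^2|q_y|^2$ over the pixels that are not $\eta$-flat. The preceding inequalities give
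$$\frac\eta{2\alpha}Z^2-\sum_y\chi_y^2\gamma_y\le\langle\chi^2q,\nabla w\rangle=-\langle\operatorname{div}(\chi^2q),w\rangle.$$
We have $|\chi_y-\chi_{y'}|\le C\kappa\min\{\chi_y,\chi_{y'}\}$ for $|y-y'|_\infty\le2b$. Moreover, $\chi$ is constant across $\eta$-flat edges, so these edges do not contribute to the last term of (2.7). Using (2.7) and (2.8), we obtain
$$(b^{-1}-C\kappa^2)\|\chi w\|^2+\frac\eta{2\alpha}Z^2\le C\kappa Z\|\chi w\|+\|\chi e\|\,\|\chi w\|+\sum_y\chi_y^2\gamma_y.$$
For small $\kappa$, Young's inequality gives $\|\chi w\|^2\le C\sum_y\chi_y^2(e_y^2+\gamma_y)$. Since $\chi_x=1$, this proves (5.1). ∎

**Corollary 1.** The iterates (2.3), with deterministic penalties $\sigma_k$, satisfy
$$\max_{x\in\Omega}\mathbb E\,|u^{k+1}_x-\bar u_x|^2\le\frac C{\sigma_k},\qquad\text{and on }\mathcal G,\qquad\|u^{k+1}-\bar u\|_\infty\le\frac{C\log n}{\sqrt{\sigma_k}}.$$

*Proof.* For every $v\in\mathbb R^2$ with $|v|\le\alpha$, the projection in (2.3) gives
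$$\sigma_k(v-\lambda_y^{k+1})\cdot(\nabla u^{k+1})_y\le(v-\lambda^{k+1}_y)\cdot(\lambda_y^{k+1}-\lambda_y^k)\le4\alpha^2.$$
Hence $e_y^2+\gamma_y\le C/\sigma_k$. The sum of the weights in (5.1) has expectation at most $C$ by (4.2). On $\mathcal G$, it is at most $C\log^2n$ by (4.5). ∎

With the schedule $\sigma_{k+1}=4\sigma_k$ reported in [26], the expected error at each pixel is thus $O(2^{-k})$, uniformly in the image size and from the first iteration.

**Remark 2.** The influence of distant data decays exponentially. With probability at least $1-Ce^{-cR}$, no modification of $g$ outside $B_R(x)$ changes $\bar u_x$ by more than $Ce^{-cR}$.

To see this, let $(u',\lambda')$ be optimal for the modified data $g'$, and put $u=u'-g'+g$. Keep $\lambda=\lambda'$ on $B_{R-1}(x)$, and choose $\lambda$ elsewhere so that $\gamma=0$. Then $e=\operatorname{div}(\lambda'-\lambda)$ is bounded and vanishes on $B_{R-2}(x)$. Now apply (5.1) and (4.2).

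## 6 Preconditioning and Nearly Linear Complexity

### 6.1 The Semismooth Newton Systems

Let $u$ be the current Newton iterate, let $\lambda$ be the multiplier, and put $v=\lambda+\sigma\nabla u$. After elimination of the feasible auxiliary variable $\tilde\lambda$, the primal-dual Newton matrix of [26] is
$$\mathcal V=H+\nabla^*M\nabla,\qquad M_y=\frac\sigma{\max\{1,|v_y|/\alpha\}}\Big(I-\mathbf 1_{\{|v_y|\ge\alpha\}}\frac{\tilde\lambda_yv_y^T}{\alpha|v_y|}\Big).$$
The choice $\tilde\lambda=\mathcal P_\alpha(v)$ gives the symmetric matrix of the soft thresholding formulation in [26]. In both cases the symmetric part of $M_y$ is positive semidefinite, and
$$\|M_y\|\le2\sigma\min\{1,\alpha/|v_y|\}.\tag{6.1}$$

Let $M^\sharp$ retain the blocks with $\|M_y\|>8\alpha/\eta$ and set the other blocks to zero. Our preconditioner is
$$\mathcal B=I+\nabla^*M^\sharp\nabla.$$

**Theorem 3.** For all $\sigma>0$, all $u$ and all feasible $\lambda,\tilde\lambda$,
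$$\|\mathcal B^{-1}\mathcal V\|\,\|\mathcal V^{-1}\mathcal B\|\le C.$$
Moreover, there is a random variable $W$, depending only on the data, with $\mathbb EW\le Cn$ and the following property. Whenever $\|u-\bar u\|_\infty\le\eta/8$, the matrix $\mathcal B$ can be factorized and its inverse applied in $W$ operations. The Newton system is then solved to relative accuracy $\varepsilon\le1/2$ in $CW\log(1/\varepsilon)$ operations.

*Proof.* The symmetric parts of $\mathcal B$ and $\mathcal V$ are at least $I$ and $b^{-1}I$, respectively. So $\|\mathcal B^{-1}\|\le1$ and $\|\mathcal V^{-1}\|\le b$. Since $\|\nabla\|^2\le8$, we have $\|\mathcal V-\mathcal B\|\le b+64\alpha/\eta$. The first claim follows from
$$\mathcal B^{-1}\mathcal V=I+\mathcal B^{-1}(\mathcal V-\mathcal B),\qquad\mathcal V^{-1}\mathcal B=I-\mathcal V^{-1}(\mathcal V-\mathcal B).$$

Now suppose that $\|u-\bar u\|_\infty\le\eta/8$ and that $y$ is not $\eta$-flat. Then $|(\nabla u)_y|\ge\eta/2$. Either $\sigma\le4\alpha/\eta$, or
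$$|v_y|\ge\sigma\eta/2-\alpha\ge\sigma\eta/4.$$
In both cases, (6.1) gives $\|M_y\|\le8\alpha/\eta$. Only $\eta$-flat pixels are therefore retained in $M^\sharp$, and each connected block of $\mathcal B$ lies within a cluster. Finding and factorizing the blocks costs at most
$$W=C\sum_{\text{clusters }\mathcal C}|\mathcal C|^3=C\sum_{x\in\Omega}|\mathcal C(x)|^2.$$
By (4.1), $\mathbb EW\le Cn$. Conjugate gradients, applied to the normal equations of the preconditioned system, needs at most $C\log(1/\varepsilon)$ iterations. ∎

The neighborhood in Theorem 3 does not shrink as $\sigma$ or $n$ grows. On $\mathcal G$, it contains the outer iterate $u^{k+1}$ as soon as $\sigma_k\ge C\log^2n$, by Corollary 1. For smaller penalties, $\mathcal V$ itself has condition number $O(\log^2n)$.

### 6.2 A Nearly Linear Time Algorithm

**Algorithm 1.** Given $z$ and $0<\varepsilon\le1/2$, put $R=\lceil C_0\log(n/\varepsilon)\rceil$, where $C_0$ is a sufficiently large constant.

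1. Compute $g=H^{-1}Kz$ by conjugate gradients, with error at most $\varepsilon^2/(C_0n)$.
2. Cut $\Omega$ into tiles along a square grid of spacing $R$. For each tile $T$, let $U$ be the set of pixels within distance $R$ of $T$. By a path-following interior point method, solve
$$\min_{\operatorname{supp}w\subset U}\ \tfrac12\|w\|_H^2+\alpha\sum_{y\in U}|\nabla(g+w)_y|\tag{6.2}$$
to objective accuracy $\varepsilon^2/C_0$.
3. On each tile $T$, output $\hat u=g+w$.

**Theorem 4.** Under Assumptions 1 and 2, let $\ell\ge\ell_0$. Algorithm 1 uses
$$O\Big(n\log^4\frac{n(1+\|z\|_\infty)}\varepsilon\Big)$$
arithmetic operations. With probability at least $1-1/n$, its output satisfies $\|\hat u-\bar u\|_\infty\le\varepsilon$, simultaneously for all $0<\varepsilon\le1/2$.

*Proof.* First suppose that $g$ and $w$ are exact, and put $u=g+w$. Optimality in (6.2) gives a feasible $\lambda$, supported in $U$, such that $Hw=\operatorname{div}\lambda$ and $\gamma=0$ on $U$. In particular $\|w\|_H^2=\langle\operatorname{div}\lambda,w\rangle$, so $\|w\|^2\le Cn$.

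Redefine $\lambda$ outside $U$ so that $\gamma=0$ everywhere. The resulting residual satisfies $\|e\|^2\le Cn$, and it vanishes within distance $R-1$ of $T$. On $\mathcal G$, Theorem 2 and (4.5) give
$$|u_x-\bar u_x|^2\le Cn\exp(-cR)\le\varepsilon^2/4\qquad(x\in T).$$

The error in Step 1 changes the objective of (6.2) by at most $C\varepsilon^2/C_0$, uniformly in $w$. By strong convexity, the errors in Steps 1 and 2 together change $g+w$ by at most $C\varepsilon/\sqrt{C_0}\le\varepsilon/2$. This proves the accuracy claim.

For the cost, let $\mathcal L$ be the logarithm in the statement. Step 1 costs $O(n\mathcal L)$. Problem (6.2) has a well-conditioned quadratic term and $O(R^2)$ second-order cones of bounded dimension. Path following therefore needs $O(R\mathcal L)$ Newton steps [14, 19].

After elimination of the epigraph variables, each step is a positive definite system of order $|U|$ and bandwidth $O(R)$. It costs $O(|U|R^2)$ operations. Each pixel belongs to at most nine sets $U$, so the total cost is $O(nR^3\mathcal L)=O(n\mathcal L^4)$. ∎

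## 7 Discussion and Conclusions

An arbitrarily faint power law texture, with a sufficiently large but fixed correlation length, breaks the nearly flat set of the isotropic TV solution into small clusters. The large entries of the Newton matrices near the solution are confined to these clusters, and the whole problem can be solved to high accuracy in nearly linear time. With edges in place of pixels in the definition of flatness, the same proofs apply to anisotropic TV, including deblurring.

The results have several limitations.

- The constants do not depend on the image size, but our choice of $\eta$ is far too small to predict running times. We report no numerical experiments.
- Theorem 3 bounds the cost of a Newton step near the solution. It does not bound the number of semismooth Newton steps, which is why Algorithm 1 uses an interior point method on the tiles.
- The condition $\beta>1$ is needed for the last term of (3.4) to be $o(r)$. White noise that is strong relative to $\alpha$ is covered by Remark 1(a), but a deterministic image with weak white noise is not. We do not know whether Theorem 1 holds in that case.
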